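# Bounded Approximate Regret via Warm-Started Greedy Algorithms: Applications in Ranking and Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niazadeh et al. (2021) turn a robust greedy $\gamma$-approximation algorithm into an adversarial bandit algorithm with $O(T^{2/3})$ $\gamma$-regret. We show that for self-reducible problems their hypotheses give $\gamma$-regret that is polynomial in the problem size and independent of $T$, with no loss in $\gamma$. We also show that $T^{2/3}$ is optimal under their hypotheses alone. Our method gives bounded $(1-1/e)$-regret for monotone submodular maximization over any matroid, for product ranking, and for monotone DR-submodular maximization over downward closed polytopes. It gives bounded $1/2$-regret for unconstrained non-monotone set submodular and strong-DR functions, and polylogarithmic $1/2$-regret for Lipschitz weak-DR functions. At these factors, the best earlier bounds known to us grow as $T^{2/3}$ or $T^{3/4}$.

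*Key words:* offline-to-online, approximate regret, bandit feedback, submodular maximization, matroids, product ranking.

## 1. Introduction

A platform that repeatedly ranks products or selects a slate must choose among exponentially many actions, and it sees only the reward of the action it takes. Since the offline problem is usually NP-hard, the platform is compared with a fraction $\gamma$ of the best fixed action. Its shortfall over $T$ rounds is the $\gamma$-regret. Niazadeh et al. (2021) showed that a broad class of greedy algorithms can be run online, with $\gamma$-regret $O(\sqrt T)$ under full information and $O(T^{2/3})$ under bandit feedback.

Quinn and Aggarwal (2026) recently proved, in a related framework, that the regret stays bounded at every factor strictly below the one certified by the offline analysis. For matroids at $1-1/e$ and unconstrained maximization at $1/2$, no better constant is possible offline, and their bounds remain of order $T^{2/3}$. This leaves the following question.

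> *Must the $\gamma$-regret grow with the horizon when $\gamma$ is the full offline approximation factor?*

We show that for the standard submodular problems it need not. Our contributions are as follows.

**A transformation with bounded regret.** The analysis of a greedy algorithm usually discards a multiple of the value of its starting point. If the algorithm starts from one piece of the optimal solution, that term is an inverse-polynomial fraction of the optimum. We learn the starting point online together with the greedy decisions, and this surplus pays for exploring at a constant rate forever (Theorem 1). For self-reducible problems, this replaces both the $T^{2/3}$ and the $\sqrt T$ of Niazadeh et al. by a bound independent of $T$, at the same factor $\gamma$ (Theorem 2).

**A lower bound.** Some structural assumption is necessary. We construct problems satisfying the hypotheses of Niazadeh et al., with $N$ greedy steps, on which every learner has $\gamma$-regret $\Omega(NT^{2/3})$ for horizons up to $e^{N/16}$ (Theorem 3). Their own lower bound concerns an auxiliary approachability game, not the $\gamma$-regret.

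**Applications.** Table 1 lists our bounds for submodular maximization (SM).

- **Matroids and product ranking.** A warm-started random walk on bases comes arbitrarily close to the ratio $1-(1-1/k)^k$ on every matroid of rank $k$. It plays independent sets only.
- **Non-monotone functions.** Fixing one coordinate raises the bi-greedy ratio to $\frac12+\frac1{2n}$. For weak-DR functions there are too many values to fix, so we fix a short randomized code of the value instead.
- **Monotone continuous functions.** The regret is bounded without any smoothness or Lipschitz assumption.

**Table 1.** Adversarial bandit $\gamma$-regret. Earlier bounds omit logarithms and regularity constants.

| Application | $\gamma$ | Niazadeh et al. | Best prior bound | Our bound |
|---|---|---|---|---|
| Monotone SM, rank-$k$ matroid | $1-1/e$ | – | $(nk^2)^{1/3}T^{2/3}$ (a, b) | $O(n^2k^4\log n)$ |
| Product ranking | $1-1/e$ | $T^{2/3}$ at $\gamma=1/2$ | $T^{2/3}$ (c) | $O(n^8\log n)$ |
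| Non-monotone set SM | $1/2$ | $nT^{2/3}$ | $n^{2/3}T^{2/3}$ (b) | $O(n^5\log n)$ |
| Non-monotone strong-DR | $1/2$ | $nT^{4/5}$ | $nT^{3/4}$ (b) | $O(n^9\log n)$ |
| Non-monotone weak-DR, $L$-Lipschitz | $1/2$ | $nT^{4/5}$ | $nT^{3/4}$ (b) | $O(n^7L\log^{10}(nLT))$ |
| Monotone strong-DR, downward closed | $1-1/e$ | $nT^{5/6}$ | $T^{3/4}$ (c) | $O(n^{14}\log n)$ |

(a) Wan and Zhang (2026); (b) Quinn and Aggarwal (2026); (c) Wan et al. (2023).

The gain is in the dependence on $T$. We have not optimized the polynomials, and earlier bounds are better for short horizons. For matroids, ours is better once $T$ exceeds $n^{5/2}k^5$, up to logarithms.

### 1.1 Further Related Work

*Bounded approximate regret.* The closest work is Quinn and Aggarwal (2026). We use their notion of a feasible linearization, which builds on Pedramfar and Aggarwal (2024). We also use their observation that exploration rewards pay for the variance of the estimates. Lemma 3 is a variant of their Corollary 4.6.

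They also treat the two applications of Niazadeh et al. that Table 1 omits. For cardinality constraints they obtain bounded regret, improving the $\sqrt T$ bound of Nikolaou and Terzi (2026), who spend the gap between $1-(1-1/k)^k$ and $1-1/e$ on exploration. For reserve prices they obtain logarithmic regret by fixing one bidder's reserve, which is a warm start in our sense.

*Offline techniques.* Guessing part of the optimum is classical (Khuller et al. 1999, Sviridenko 2004). Filmus and Ward (2014) use it to remove a small loss from $1-1/e$. Our walk uses the balanced exchanges of Wan and Zhang (2026), which derive from Ganz Rozenman et al. (2026). Its weights resemble those of non-oblivious local search (Filmus and Ward 2014, Buchbinder and Feldman 2024). Lemma 5 restates the bi-greedy analysis of Buchbinder et al. (2015) and Niazadeh et al. (2021) with an explicit sampling rule. Lemma 6 is a version of the known fact that thresholds can be separated with inverse-logarithmic margin (Forster et al. 2003).

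**Organization.** Section 2 gives the model and Section 3 introduces warm starts. Section 4 presents the transformation and the lower bound. Section 5 states the applications, whose proofs are in the appendices.

## 2. Preliminaries and Notations

### 2.1 Online Learning and Approximate Regret

Let $\mathcal C$ be a feasible region and $\mathcal F$ a family of functions $\mathcal C\to[0,1]$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$. In round $t$ the learner plays $z_t\in\mathcal C$ and observes only $Y_t=f_t(z_t)$. Its $\gamma$-regret is
$$\gamma\sup_{o\in\mathcal C}\sum_t f_t(o)-\mathbb E\sum_t f_t(z_t).$$
Under *noisy feedback*, $Y_t\in[0,1]$ has mean $f_t(z_t)$ given the past and the learner's current draws. All our upper bounds except Theorem 6(a) also hold under noisy feedback.

We write $\Delta_D$ for the probability simplex in $\mathbb R^D$, and $Pf$ for the mean of $f$ under a distribution $P$.

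### 2.2 Iterative Greedy Algorithms

An iterative greedy algorithm has $N$ subproblems. Subproblem $i$ takes a parameter $\theta^{(i)}$ in a compact convex set $\Theta$. It moves from $z^{(i-1)}\in\mathcal C$ to a random $z^{(i)}\in\mathcal C$ by a rule that does not involve $f$, and it has a payoff $\mathrm{Pay}_i(\theta^{(i)},z^{(i-1)},f)\in\mathbb R^d$.

For $\theta=(\theta^{(1)},\dots,\theta^{(N)})$, let $P_\theta$ be the law of $z^{(N)}$, and let $p_{ij}(\theta,f)$ be the expected $j$th payoff of subproblem $i$. Niazadeh et al. make the following assumptions.

- **(H1) Extended $(\gamma,\delta)$-robustness.** For all finite sequences $(\theta_t,f_t)$ and all $h\ge0$: if $\sum_t p_{ij}(\theta_t,f_t)\ge-h$ for all $i,j$, then $\sum_tP_{\theta_t}f_t\ge\gamma\sum_tf_t(o)-\delta Nh$ for all $o\in\mathcal C$.
- **(H2) Blackwell reducibility.** Each payoff is a biaffine function of $\theta^{(i)}$ and of a point $y(z^{(i-1)},f)$ in a compact convex set. For every $y$ in that set, some parameter makes the payoff nonnegative.
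- **(H3) Exploration.** Given $\theta^{(i)}$ and $z^{(i-1)}$, one can sample $(w,z)\in[-W,W]^d\times\mathcal C$ such that $\mathbb E[f(z)w]$ equals the payoff for every $f$.

We state (H1) with expected payoffs, as it is applied in the proof of their Theorem 4. We take $\delta,W\ge1$, since enlarging them preserves the hypotheses. With the payoff diameter replaced by a constant upper bound, their Theorem 4 gives $\gamma$-regret $O(\delta NW^{2/3}(\log d)^{1/3}T^{2/3})$.

### 2.3 Linearizations

A functional of $f$ is *$G$-observable* if it equals $\mathbb E[cf(z)]$ for a pair $(c,z)\in[-G,G]\times\mathcal C$ that can be sampled without knowing $f$. If each $\ell_i$ is $G_i$-observable, then $\sum_i\lambda_i\ell_i$ is $\sum_i|\lambda_i|G_i$-observable: sample $i$ with probability proportional to $|\lambda_i|G_i$ and rescale.

**Definition 1 (Linearization).** For $G\ge1$, a *$(D,G)$-linearization* consists of:

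- a compact convex set $K$ of probability vectors with at most $D$ coordinates, containing a strictly positive vector;
- for each positive $x\in K$, a distribution $P_x$ on $\mathcal C$ and a vector $g(x,f)$ of $G$-observable functionals.

It *certifies* a benchmark $\Phi:\mathcal F\to\mathbb R$, with *witness* $u\in K$, if
$$\Phi(f)\le P_xf+\langle u-x,g(x,f)\rangle\qquad\text{for all positive }x\in K\text{ and all }f\in\mathcal F.\tag{1}$$

Running times are in expectation. We count a relative-entropy projection onto $K$, which is a convex program, as a polynomial-time operation.

## 3. Approximation Algorithms for the Offline Problem: Warm Starts

We will use one linearization for each possible starting point.

**Definition 2 (Surplus).** Consider $M$ linearizations, possibly drawn at random before play. They have *surplus $\sigma\in(0,1]$ over $\gamma$* if the following holds for every $o\in\mathcal C$. For each draw there are $\nu\in\Delta_M$ and benchmarks $\Phi_s$, with $\Phi_s$ certified by linearization $s$ whenever $\nu_s>0$, such that
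$$\mathbb E\sum_s\nu_s\Phi_s(f)\ge(1+\sigma)\gamma f(o)\qquad\text{for all }f\in\mathcal F.$$

The next property belongs to the problem rather than to an algorithm. It produces a surplus automatically.

**Definition 3 (Self-reducibility).** A problem is *$(M,k)$-self-reducible* if there are $M$ seeds $s\in\mathcal C$, with regions $\mathcal C_s\subseteq\mathcal C$, such that:

1. every $f\in\mathcal F$ satisfies $f\ge f(s)$ on $\mathcal C_s$;
2. every $o\in\mathcal C$ has a distribution $\nu$ on $\{s:o\in\mathcal C_s\}$ with $\sum_s\nu_sf(s)\ge f(o)/k$ for all $f\in\mathcal F$.

The *residual problem* at $s$ is to maximize $f-f(s)$ over $\mathcal C_s$.

**Example 1.** Take nonnegative monotone submodular functions on a downward closed family of subsets of $[n]$, each of size at most $k$. Let the seeds be $\emptyset$ and the feasible singletons, and let $\mathcal C_s$ consist of the feasible supersets of $s$. Since $\sum_{a\in O}f(\{a\})\ge f(O)$ for $O\neq\emptyset$, the problem is self-reducible with $M\le n+1$. Each residual problem is monotone submodular maximization over a contraction of the family.

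We first show that (H1)–(H3) always yield a linearization.

**Lemma 1.** *Under (H1)–(H3) there is an $(Nd+1,\delta NW)$-linearization that certifies $f\mapsto\gamma f(o)$ for every $o\in\mathcal C$.*

*Proof.* Let $K$ be the simplex on $\{0\}\cup([N]\times[d])$, and fix $x\in K$. By (H2) and the minimax theorem, each subproblem $i$ has a parameter $\theta^{(i)}$ whose payoff has nonnegative inner product with $(x_{ij})_j$ for every $y$. This is the halfspace response that Blackwell algorithms also compute. Set
$$P_x=P_\theta,\qquad g_0=0,\qquad g_{ij}=-\delta Np_{ij}(\theta,f).$$
Then $\langle x,g\rangle\le0$. By (H3), each $g_{ij}$ is $\delta NW$-observable.

Fix $o$, and consider the affine functions
$$\phi_{\theta,f}(u)=P_\theta f-\gamma f(o)-\delta N\sum_{i,j}u_{ij}p_{ij}(\theta,f).$$
Apply (H1) with the least admissible $h\ge0$. It says that every finite sum of these functions has a nonnegative maximum on $K$. By repeating terms and taking limits, so does every finite convex combination.

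By the minimax theorem, any finitely many of the closed sets $\{u\in K:\phi_{\theta,f}(u)\ge0\}$ intersect. By compactness they all share a point $u$. Thus $\gamma f(o)\le P_xf+\langle u,g\rangle\le P_xf+\langle u-x,g\rangle$. ∎

The choice of a starting point can be absorbed into a single linearization.

**Lemma 2 (Merging).** *Any $M$ $(D,G)$-linearizations can be merged into one $(MD,3G)$-linearization. If linearization $s$ certifies $\Phi_s$ with witness $u^s$, then for each $\nu\in\Delta_M$ the merged one certifies $\sum_s\nu_s\Phi_s$ with witness $u=(\nu_su^s)_s$.*

*Proof.* Let $K=\{(\pi_sx^s)_s:\pi\in\Delta_M,\ x^s\in K_s\}$. This is the convex hull of the sets $K_s$, placed on disjoint coordinates. Define
$$P_x=\sum_s\pi_sP^s_{x^s},\qquad g_{s,j}=P^s_{x^s}f+g^s_j-\langle x^s,g^s\rangle .$$
Each $g_{s,j}$ is $(2G+1)$-observable, and $\langle x,g\rangle=P_xf$. Hence
$$P_xf+\langle u-x,g\rangle=\sum_s\nu_s\big(P^s_{x^s}f+\langle u^s-x^s,g^s\rangle\big)\ge\sum_s\nu_s\Phi_s(f).\qquad∎$$

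## 4. Online Algorithm under Bandit Feedback

### 4.1 Overview of the Algorithm

Fix a linearization with $D$ coordinates and a rate $\epsilon\in(0,1)$. A *$V$-estimator* takes a positive $x\in K$, plays one random feasible point, and returns a vector $\hat g$. Let $R$ be the expected reward of that play. For all $f\in\mathcal F$ and $u\in K$ we require
$$\|\hat g\|_\infty\le V,\qquad \mathbb E\sum_jx_j\hat g_j^2\le VR,\qquad \langle u-x,\mathbb E\hat g-g\rangle\ge-\tfrac\epsilon2R.\tag{2}$$

The following *coordinate estimator* always works. Draw $j$ with probability $q_j=(x_j+1/D)/2$, and sample the pair $(c,z)$ that represents $g_j$. Play $z$, observe $Y$, and return $\hat g=(cY/q_j)e_j$. This vector is unbiased. Since $q_j\ge1/(2D)$, $q_j^2\ge x_j/D$ and $Y^2\le Y$, it satisfies (2) with $V=2DG^2$.

**Algorithm 1.** Set $\eta=\epsilon^2/(2V)$. Let $x_1$ be the relative-entropy projection of the uniform vector onto $K$. In round $t$:

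1. With probability $1-\epsilon$, play $z_t\sim P_{x_t}$ and set $\tilde g_t=0$.
2. Otherwise run the estimator at $x_t$ and set $\tilde g_t=\hat g/\epsilon$.
3. Normalize $(x_{t,j}e^{\eta\tilde g_{t,j}})_j$ and project it onto $K$ to obtain $x_{t+1}$.

All iterates are positive, because $K$ contains a positive vector.

### 4.2 Regret Analysis

**Lemma 3.** *For every certified benchmark $\Phi$ and every $T$,*
$$\mathbb E\sum_tf_t(z_t)\ge(1-\epsilon)\sum_t\Phi(f_t)-\frac{2V\ln D}{\epsilon^2}.$$

*Proof.* Let $u$ be the witness. We have $|\eta\tilde g_{t,j}|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. The Pythagorean inequality for relative entropy therefore gives
$$\mathrm{KL}(u\|x_{t+1})\le\mathrm{KL}(u\|x_t)-\eta\langle u-x_t,\tilde g_t\rangle+\eta^2\sum_jx_{t,j}\tilde g_{t,j}^2 .$$
It also gives $\mathrm{KL}(u\|x_1)\le\ln D$. Let $R_t$ be the value of $R$ at $(x_t,f_t)$. Summing over $t$ and using the second condition in (2),
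$$\mathbb E\sum_t\langle u-x_t,\tilde g_t\rangle\le\frac{\ln D}\eta+\frac\epsilon2\,\mathbb E\sum_tR_t .$$
By (1) and the third condition in (2), the left side is at least $\mathbb E\sum_t(\Phi(f_t)-P_{x_t}f_t-\frac\epsilon2R_t)$. Hence
$$\mathbb E\sum_t(P_{x_t}f_t+\epsilon R_t)\ge\sum_t\Phi(f_t)-\frac{\ln D}{\eta}.$$
The learner earns $\mathbb E\sum_t((1-\epsilon)P_{x_t}f_t+\epsilon R_t)$, which is at least $1-\epsilon$ times the left side. ∎

**Theorem 1 (Warm-start transformation).** *If $M$ $(D,G)$-linearizations have surplus $\sigma$ over $\gamma$, then a bandit algorithm that does not know $T$ has $\gamma$-regret at most*
$$144\,MDG^2\ln(MD)/\sigma^2\qquad\text{for every }T.$$

*Proof.* Draw the collection and merge it by Lemma 2. Run Algorithm 1 with $\epsilon=\sigma/2$ and the coordinate estimator, so that $V\le18MDG^2$. Apply Lemma 3 to $\sum_s\nu_s\Phi_s$, average over the draw, and use $(1-\sigma/2)(1+\sigma)\ge1$. ∎

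**Theorem 2 (Bounded regret at the offline factor).** *Let a problem be $(M,k)$-self-reducible. Suppose each residual problem has an iterative greedy algorithm satisfying (H1)–(H3), with factor $\gamma<1$ and parameters at most $N,d,\delta,W$. Then a bandit algorithm has $\gamma$-regret*
$$O\!\left(\frac{Mk^2\,\delta^2N^3W^2d\,\log(2MNd)}{(1-\gamma)^2}\right)\qquad\text{for every }T.$$
*It runs in polynomial time, given the update rules, samplers and halfspace responses.*

*Proof.* Apply Lemma 1 to the residual problem at $s$. A $G$-observable functional of $f-f(s)$ is a $2G$-observable functional of $f$, because $s$ is feasible. Adding $f(s)$ to both sides of (1) shows that the linearization certifies
$$\gamma f(o)+(1-\gamma)f(s)\qquad\text{for each }o\in\mathcal C_s .$$
By Definition 3, these $M$ linearizations have surplus $(1-\gamma)/k$. Theorem 1 completes the proof. ∎

**Example 1 (continued).** Consider monotone submodular maximization over any class of downward closed constraints that is closed under contraction. If a greedy algorithm satisfies (H1)–(H3) on the class, with $\gamma<1$, then Theorem 2 gives bounded $\gamma$-regret. No further analysis of the algorithm is needed.

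### 4.3 A Lower Bound without Self-Reducibility

**Theorem 3.** *There are constants $c,N_0>0$ with the following property. For $N\ge N_0$, $W\ge1$ and $N^3W^2\le T\le e^{N/16}$, some problem satisfies (H1)–(H3) with $\gamma=\frac12$, $\delta=1$ and $d=2$, and every bandit learner for it has worst-case $\frac12$-regret at least $cNW^{2/3}T^{2/3}$.*

Thus (H1)–(H3) alone imply no bound of the form $\mathrm{poly}(N,W)\,T^{a}$ with $a<2/3$. The proof is in Appendix A.

## 5. Applications to Ranking and Submodular Optimization

Throughout, $n\ge2$. Objectives are nonnegative on their whole domain and at most $1$ on feasible points. All algorithms run in time polynomial in the input size and $T$, and also in $L$ for Theorem 6. Only Theorem 6 needs to know $T$.

### 5.1 Application to Matroids and Product Ranking

*Problem definition.* The learner plays independent sets of a matroid of rank $k\ge2$ on $n$ elements. The rewards are monotone submodular.

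*Offline algorithm.* We fix one element, contract it, and run a random exchange walk on the bases of the remaining matroid.

**Theorem 4.** *There is a bandit algorithm for this problem with $(1-1/e)$-regret $O(n^2k^4\log n)$ for every $T$.*

The proof is in Appendix B.

In product ranking, a list $\pi$ earns $\sum_i\lambda_i\mathsf f_i(\{\pi_1,\dots,\pi_i\})$, where $\lambda_i\ge0$ and each $\mathsf f_i$ is monotone submodular. As in Niazadeh et al., positions may be empty and items may repeat. Lists are then the independent sets of a rank-$n$ partition matroid on the $n^2$ position–item pairs. The reward extends to the monotone submodular function
$$S\mapsto\sum_i\lambda_i\mathsf f_i(\{j:(p,j)\in S\text{ for some }p\le i\}).$$

**Corollary 1.** *Product ranking admits $(1-1/e)$-regret $O(n^8\log n)$ for every $T$, even if the platform sees only whether a click occurred.*

### 5.2 Application to Non-monotone Submodular Maximization

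*Problem definition.* The domain is $\{0,1\}^n$ or $[0,1]^n$, with no constraint. A function is submodular, or *weak-DR*, if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. It is *strong-DR* if it is also continuous and concave in each coordinate.

*Offline algorithm.* We fix the value of one random coordinate and run bi-greedy on the others.

**Theorem 5.** *There are bandit algorithms whose $\frac12$-regret, for every $T$, is $O(n^5\log n)$ for submodular set functions and $O(n^9\log n)$ for strong-DR functions.*

**Theorem 6.** *Consider weak-DR functions that are $L$-Lipschitz in each coordinate, with $L\ge1$.*

*(a) With exact bandit feedback, $\frac12$-regret $O(n^7L\log^{10}(nLT))$ is achievable.*

*(b) With noisy feedback, $\frac12$-regret $\tilde O(n^3\sqrt{LT}+n^5)$ is achievable. For $T\ge L$, every learner has worst-case $\frac12$-regret $\Omega(\sqrt{LT})$.*

Both theorems are proved in Appendix C.

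### 5.3 Application to Monotone Strong-DR Maximization

*Problem definition.* The learner plays in a downward closed polytope $\mathcal P\subseteq[0,1]^n$ with a separation oracle. The rewards are monotone strong-DR functions on $[0,1]^n$.

*Offline algorithm.* We start near a coordinate axis and move in one learned direction.

**Theorem 7.** *There is a bandit algorithm for this problem with $(1-1/e)$-regret $O(n^{14}\log n)$ for every $T$.*

The proof is in Appendix B.

## Appendix A. Proof of Theorem 3

Let $\epsilon=c_1(N^3W^2/T)^{1/3}$, where $c_1\le1/100$ is a small constant, and let $\Delta=4\epsilon/(NW)$.

*The problem.* There are three kinds of feasible points: sign vectors $z\in\{\pm1\}^N$, probes $(i,b)\in[N]\times\{\pm1\}$, and prizes $(v,v')\in\{\pm1\}^N\times\{\pm1\}^N$. For $u,u'\in\{\pm1\}^N$ and $\xi\in[\frac1{16},\frac3{16}]$, define
$$f(z)=\tfrac12-\tfrac{4\epsilon}N\min\{\mathrm{ham}(z,u),\tfrac N4\},\qquad f(i,b)=\xi+\Delta bu_i,\qquad f(v,v')=\mathbf 1[(v,v')=(u,u')],$$
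where $\mathrm{ham}$ is Hamming distance.

*The greedy algorithm.* Start from any sign vector. Subproblem $i$ overwrites $z_i$ by a random sign with mean $\theta\in[-1,1]$. Its payoff is $y_i(\theta-1,\theta+1)$, where $y_i=2\epsilon u_i/N$. The response $\theta=\mathrm{sign}(y_i)$ gives (H2). For (H3), draw a uniform sign $b$, play $(i,b)$, and use $w=\frac W2b(\theta-1,\theta+1)$.

For (H1), every sign vector $z$ and prize $(v,v')$ satisfy
$$f(z)\ge\tfrac12f(v,v')+\sum_iy_i(z_i-v_i).$$
Indeed, if $v=u$, the sum equals $-\frac{4\epsilon}N\mathrm{ham}(z,u)$. Otherwise the right side is at most $4\epsilon\le\frac12-\epsilon$. The mean of each summand is a payoff coordinate determined by $v$, so summing over rounds gives (H1) for prizes. Any other comparator has value at most $\frac12$, while $f(z)\ge\frac14$.

*The adversary.* Draw $u,u'$ uniformly. Draw the $\xi_t$ independently with density $\phi^2$, where $\phi(x)=4\sin(8\pi(x-\frac1{16}))$ on $[\frac1{16},\frac3{16}]$ and $\phi=0$ elsewhere. Let $\rho_\pm$ be the shifts of this density by $\pm\Delta$, and let $\rho$ be their average. For an absolute constant $C$,
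$$\mathrm{KL}(\rho_\pm\|\rho)\le\tfrac12\int\frac{(\rho_+-\rho_-)^2}{\rho_++\rho_-}\le\int(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le4\Delta^2\!\int(\phi')^2=C\Delta^2 .$$

Let $Q=\lceil\epsilon T\rceil$. Stop the game after the $Q$th probe or after round $T$, whichever is first. Let $E$ be the event that by then the learner has played the prize $(u,u')$ or a sign vector with $\mathrm{ham}(z,u)<N/4$.

Let $\mathbb P_1$ be the joint law of $(u,u')$ and the stopped transcript when every sign vector returns $\frac12-\epsilon$ and every prize returns $0$. This game agrees with the true one until $E$ occurs, so $E$ has the same probability in both. Let $\mathbb P_0$ be the law when, in addition, probes return independent draws from $\rho$.

Under $\mathbb P_0$ the transcript is independent of $(u,u')$. Hoeffding's inequality gives $\mathbb P_0(E)\le Te^{-N/8}\le e^{-N/16}$. The chain rule gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le CQ\Delta^2\le C(16c_1^3N+1).$$
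By data processing, for small $c_1$ and large $N$,
$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln2}{N/16}\le\frac12 .$$

The benchmark is $\frac12$ per round, and only the prize $(u,u')$ exceeds it. Since $u'$ affects no other value, that prize is ever played with probability at most $T2^{-N}$. Outside $E$, the learner either makes $Q$ probes, each losing at least $\frac14$, or loses at least $\epsilon$ in every round. Its expected regret is therefore at least
$$\epsilon T/8-T^22^{-N}=\Omega(NW^{2/3}T^{2/3}).$$
Some fixed sequence of functions attains this bound. ∎

## Appendix B. Proofs of Sections 5.1 and 5.3

For an integer $r\ge1$, put $\lambda_c=(1+1/r)^{c-1-r}$ and $\kappa=(1+1/r)^{-r}$.

**Lemma 4.** *Let $\zeta,F_r\ge0$, and suppose that for $c=1,\dots,r$,*
$$X_c\ge\tfrac1r(F^*-F_c)-(F_c-F_{c-1})-\tfrac\zeta rF_r .$$
*Then*
$$\frac{(1-\kappa)F^*+\kappa F_0}{1+\zeta}\le F_r+\frac1{1+\zeta}\sum_{c=1}^r\lambda_cX_c .$$

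*Proof.* Write $E_c=F^*-F_c$. Since $\lambda_c\le1$, the hypothesis gives $\lambda_cX_c\ge\lambda_{c+1}E_c-\lambda_cE_{c-1}-\frac\zeta rF_r$. Sum over $c$, using $\lambda_{r+1}=1$ and $\lambda_1=\kappa$. ∎

### B.1 Proof of Theorem 4

*The walk.* Consider first a loopless matroid of rank $r$. Let $K$ be its base polytope scaled by $1/r$. For positive $x\in K$, decompose $rx$ to obtain a random base $B$ with $\Pr[j\in B]=rx_j$.

By Brualdi (1969), any two bases $A,B$ have a bijection $\phi:A\to B$ such that $A-i+\phi(i)$ is a base for every $i\in A$. It can be found by bipartite matching. One step from $A$ draws a fresh $B$ and a uniform $i\in A$, sets $j=\phi(i)$, and moves to $A'=A-i+j$. For every $A$, the element $i$ is uniform on $A$ and $j$ has law $x$.

Start from a fixed base. Before each step, stop with probability $\rho$, where $\rho/(1-\rho)=\zeta/r^2$. Let $P_x$ be the law of the final base.

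*The linearization.* Draw $A\sim P_x$ and take one more step $(i,j)$. Then $j$ is independent of $A$. Let $F_c$ and $F'_c$ be the mean values of uniform $c$-subsets of $A$ and $A'$. For a uniform $(c-1)$-subset $S$ of $A-i$, put
$$y_{c,j}=\mathbb E[f(S+j)-f(S)\mid j].$$
Both sets are independent. To condition on $j$, draw $B$ given $j\in B$ and take $i=\phi^{-1}(j)$. So $y_{c,j}$ is $2$-observable.

A uniform $c$-subset of $A'$ contains $j$ with probability $c/r$. Averaged over $i$, a uniform subset of $A-i$ of a given size is a uniform subset of $A$ of that size. Hence
$$F'_c=(1-\tfrac cr)F_c+\tfrac cr\big(F_{c-1}+\langle x,y_c\rangle\big).$$
Given that the walk takes at least one step, its final base has the law of $A'$. Thus $F_c\ge(1-\rho)F'_c$. Since $F_c\le F_r$, we obtain
$$\langle x,y_c\rangle\le F_c-F_{c-1}+\tfrac\zeta rF_r .\tag{3}$$

Given $A$ and $i$, we can generate $S$ inside a uniform $c$-subset $S'$ of $A$: delete $i$ if it is present, and otherwise delete a uniform element. The set $S'$ is independent of $j$. For a base $O$ and $u=\mathbf 1_O/r$, submodularity and monotonicity give
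$$\langle u,y_c\rangle\ge\frac1r\sum_{j\in O}\mathbb E[f(S'+j)-f(S')]\ge\frac{f(O)-F_c}r .\tag{4}$$

By (3) and (4), Lemma 4 applies with $X_c=\langle u-x,y_c\rangle$ and $F^*=f(O)$. So $g=\sum_c\lambda_cy_c/(1+\zeta)$ gives an $(n,2r)$-linearization that certifies
$$\big((1-\kappa)f(O)+\kappa f(\emptyset)\big)/(1+\zeta).$$

*Warm starts.* For each non-loop $a$ of the given matroid, contract $a$ and delete loops. Apply the construction to $S\mapsto f(S+a)$, with $r=k-1$, so that $\kappa=(1-1/k)^{k-1}$.

By monotonicity it suffices to compete with a base $O$. Average the benchmarks over $a\in O$. Since $\sum_{a\in O}f(\{a\})\ge f(O)$, the average is at least
$$\frac{1-(1-1/k)^k}{1+\zeta}\,f(O).$$
Comparing the series of the logarithms gives $(1-1/k)^k\le e^{-1}(1-\frac1{2k})$. The numerator is therefore at least $(1-\frac1e)(1+\frac1{4k})$. Taking $\zeta=1/(10k)$ leaves surplus $\sigma=1/(10k)$. Apply Theorem 1 with $M,D\le n$ and $G\le2k$. The walk takes $O(k^3)$ steps in expectation. ∎

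### B.2 Proof of Theorem 7

Delete the coordinates that vanish on $\mathcal P$. Rescale the others so that $\mathcal P\subseteq[0,1]^n$ contains every $e_i$, and hence $\mathbf 1/n$. Strong-DR functions are concave along nonnegative directions (Bian et al. 2017), so $f(\lambda y)\ge\lambda f(y)$ for $\lambda\in[0,1]$.

Put $r=25n$, $\zeta=1/r$ and $h=\zeta^2/n$. The seeds are the points $s=le_i$, where $l\in[0,1]$ is a multiple of $\zeta/n$. For a seed $s$, let
$$b=(1-2\zeta)s+\tfrac\zeta n\mathbf 1,\qquad \mathcal V=\{v\ge0:(1-2\zeta)s+v\in(1-2\zeta)\mathcal P\}.$$
For $v\in\mathcal V$ and $0\le c\le r$, let
$$y_c=b+cv/r,\qquad F_c=f(y_c),\qquad d_{c,j}=\frac{f(y_c+he_j)-f(y_c)}h\ge0 .$$
The points $y_c$, $y_c+he_j$ and $y_c+h\mathbf 1$ lie in $(1-2\zeta)\mathcal P+\zeta\mathcal P+\zeta\mathcal P=\mathcal P$.

Move from $y_{c-1}$ to $y_c$ one coordinate at a time. By diminishing returns, the slope in coordinate $j$ is at least $d_{c,j}$. Hence $\langle v,d_c\rangle/r\le F_c-F_{c-1}$.

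Now let $v^*\in\mathcal V$ and $y'=y_c+h\mathbf 1$. Above $y'$, the slope in coordinate $j$ is at most $d_{c,j}$. Since $y'\ge b$,
$$f(b+v^*)-f(y')\le f\big((b+v^*)\vee y'\big)-f(y')\le\langle v^*,d_c\rangle .$$
Also $y'\le(1+\zeta)y_c$, so $f(y')\le(1+\zeta)F_c\le F_c+\zeta F_r$. Thus Lemma 4 applies with $X_c=\langle v^*-v,d_c\rangle/r$ and $F^*=f(b+v^*)$.

Represent $v$ by $x=(v/n,\,1-\|v\|_1/n)$, omitting the coordinates that vanish on $\mathcal V$. Let $P_x$ play $y_r$. Set $g_j=\frac n{r(1+\zeta)}\sum_c\lambda_cd_{c,j}$, with $0$ in the last coordinate. This is an $(n+1,2n/h)$-linearization that certifies
$$\big((1-\kappa)f(b+v^*)+\kappa f(b)\big)/(1+\zeta).$$

Given $o\in\mathcal P$, choose $i$ uniformly. Let $s$ be $o_ie_i$ rounded down to a seed, and let $v^*=(1-2\zeta)(o-s)$. Then
$$f(b+v^*)\ge(1-2\zeta)f(o),\qquad f(b)\ge(1-2\zeta)f(o_ie_i).$$
Since $\sum_if(o_ie_i)\ge f(o)$ and $\kappa\le(1+\zeta)/e$, the average benchmark is at least
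$$\frac{1-2\zeta}{1+\zeta}\Big(1-\kappa\big(1-\tfrac1n\big)\Big)f(o)\ge\Big(1-\frac1e+\frac1{en}-4\zeta\Big)f(o).$$
This gives surplus $\sigma=1/(5n)$. Apply Theorem 1 with $M=O(n^3)$, $D=n+1$ and $G=O(n^4)$. ∎

## Appendix C. Proofs of Section 5.2

We identify $\{0,\dots,m\}^n$ with the grid of step $1/m$ in $[0,1]^n$. Write $\mathbf 0$ and $\mathbf m$ for its least and greatest points.

### C.1 A Linearization of Bi-Greedy

Let $\alpha,\beta:\{0,\dots,m\}\to\mathbb R_+$ have increments $a_j=\alpha(j)-\alpha(j-1)$ and $b_j=\beta(j)-\beta(j-1)$, with $a_j\ge b_j$. Define
$$\Lambda(l,z)=\mathbf 1[l\ge z]\,(\alpha(l)-\alpha(z))+\mathbf 1[l<z]\,(\beta(l)-\beta(z)),$$
$$\Pi(l,\theta)=\mathbb E_{z\sim\theta}\big[\tfrac12\alpha(z)+\tfrac12\beta(z)-\Lambda(l,z)\big].$$
If the increments of $\psi$ lie between $b_j$ and $a_j$, then
$$\psi(l)-\psi(z)\le\Lambda(l,z).\tag{5}$$

For independent $l\sim\mu$ and $z\sim\theta$, put $p_j=\Pr[l\ge j]$ and $q_j=\Pr[z\ge j]$. Then
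$$\mathbb E\Lambda(l,z)=\sum_j\big(a_jp_j(1-q_j)-b_j(1-p_j)q_j\big),$$
$$\mathbb E\alpha(z)=\alpha(0)+\sum_ja_jq_j,\qquad \mathbb E\beta(z)=\beta(m)-\sum_jb_j(1-q_j).$$
Let $\tilde\mu$ draw from $\mu$ with probability $\frac12$, and return $0$ or $m$ with probability $\frac14$ each. Substituting $q_j=p_j/2+1/4$, and then $q_j=p_j$, gives
$$\mathbb E_{l\sim\mu}\Pi(l,\tilde\mu)=\tfrac12(\alpha(0)+\beta(m))+\tfrac12\sum_j(a_j-b_j)(p_j-\tfrac12)^2,\tag{6}$$
$$\mathbb E_{l\sim\mu}\Pi(l,\mu)=\tfrac12\mathbb E_\mu[\alpha+\beta]-\sum_j(a_j-b_j)p_j(1-p_j).\tag{7}$$

**Lemma 5.** *For any $n\ge1$, nonnegative submodular functions on $\{0,\dots,m\}^n$ have an $(n(m+1),n)$-linearization that certifies $\frac12f(o)+\frac14(f(\mathbf 0)+f(\mathbf m))$ for every $o$. The witness is $(e_{o_i}/n)_i$.*

*Proof.* Let $x=(\mu_i/n)_i$, with each $\mu_i\in\Delta_{m+1}$. Let $P_x$ draw the coordinates $z_i\sim\tilde\mu_i$ independently. Define $\Lambda_i$ from
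$$\alpha_i(l)=f(z_{<i},l,0,\dots,0),\qquad \beta_i(l)=f(z_{<i},l,m,\dots,m),$$
and put $h_{i,l}=\mathbb E\Lambda_i(l,z_i)$.

By submodularity, (5) applies to $\psi(l)=f(z_{<i},l,o_{>i})$. Summing over $i$ gives $f(o)-P_xf\le\sum_ih_{i,o_i}$.

By (6), $\langle\mu_i,h_i\rangle\le\frac12\mathbb E[\alpha_i(z_i)-\alpha_i(0)+\beta_i(z_i)-\beta_i(m)]$. These terms telescope, so
$$\sum_i\langle\mu_i,h_i\rangle\le P_xf-\tfrac12(f(\mathbf 0)+f(\mathbf m)).$$
The two inequalities give (1) with $g_{i,l}=\frac n2h_{i,l}$, which is $n$-observable. ∎

### C.2 Proof of Theorem 5

We have $o=\bigvee_a(o_a,\mathbf 0_{-a})=\bigwedge_a(o_a,\mathbf m_{-a})$. Submodularity and nonnegativity therefore give
$$\sum_{a=1}^n\big(f(o_a,\mathbf 0_{-a})+f(o_a,\mathbf m_{-a})\big)\ge2f(o).\tag{8}$$

Draw a coordinate $a$ uniformly before play. For each of its $m+1$ values, fix that value and apply Lemma 5 to the other coordinates. Let $\nu$ select the value $o_a$. By (8), the expected benchmark is at least $\frac12(1+\frac1n)f(o)$. For set functions $m=1$, and Theorem 1 gives regret $O(n^5\log n)$.

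For strong-DR functions take $m=8n^2$. Round each coordinate of the comparator to the grid, toward $\frac12$. Each rounding keeps a fraction $1-2/m$ of the value, because $f$ is nonnegative and concave in that coordinate. Since $(1+\frac1n)(1-\frac{2n}m)\ge1+\frac1{2n}$, the surplus is $1/(2n)$. Theorem 1 gives regret $O(n^5m^2\log(nm))=O(n^9\log n)$. ∎

### C.3 Proof of Theorem 6

Here the grid must grow with $T$, so we cannot afford one seed per grid value. By (6), a surplus appears as soon as the seed is slightly informative about every threshold. A polylogarithmic number of seeds is enough for this.

Let $H=\lceil\log_2(m+1)\rceil$ and $\tau=1/(64H^2)$.

**Lemma 6.** *There are distributions $\omega(\cdot\mid l)$, for $0\le l\le m$, on $M\le192H^3$ seeds, with $\omega(s\mid l)\le2/M$ and the following property. If $l\sim\mu$ for any $\mu$, and $s\sim\omega(\cdot\mid l)$, then*
$$\mathbb E\big(\Pr[l\ge j\mid s]-\tfrac12\big)^2\ge\tau\qquad\text{for all }j\in[m].$$

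*Proof.* Let $\chi_j(l)=1$ if $l\ge j$ and $\chi_j(l)=-1$ otherwise. Call $[j,2^H)$ the $+1$ side of $j$ and $[0,j)$ its $-1$ side. Each side is a disjoint union of dyadic intervals, with at most one of each length $1,2,\dots,2^{H-1}$.

A *trial* draws one of these $H$ lengths, a side $b\in\{\pm1\}$, and a sign for each dyadic interval of that length, all uniformly and independently. Let $A(l)$ be the sign of the interval containing $l$. Let $B(j)$ be $b$ times the sign of the interval of that length in the decomposition of side $b$ of $j$, or $0$ if there is none. Exactly one choice of length and side selects an interval containing $l$. Hence $\mathbb E[A(l)B(j)]=\chi_j(l)/(2H)$.

Run $96H^3$ trials. For each pair $(l,j)$, Hoeffding's inequality shows that the average of $\chi_j(l)A(l)B(j)$ is below $1/(4H)$ with probability at most $e^{-3H}$. There are at most $4^H$ pairs, so with probability above $\frac12$ none fails. This can be checked, and we repeat until it holds.

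Given $l$, the seed is $s=(i,A_i(l))$ for a uniform trial $i$. Discard seeds that never occur. The product $A_i(l)B_i(j)\in[-1,1]$ is a function of $s$. Therefore
$$\tfrac1{4H}\le\mathbb E[\chi_j(l)A_i(l)B_i(j)]\le\mathbb E\big|2\Pr[l\ge j\mid s]-1\big|,$$
and Cauchy–Schwarz finishes the proof. ∎

*The linearization.* Draw a coordinate $a$ uniformly before play. Define $\Pi$ from $\alpha(l)=f(l,\mathbf 0_{-a})$ and $\beta(l)=f(l,\mathbf m_{-a})$. For positive $\mu\in\Delta_{m+1}$, let $\mu^s$ be the law of $l\sim\mu$ given its seed $s$. Put
$$\theta^s=(1-\tau)\widetilde{\mu^s}+\tau\mu^s,\qquad h_l=\tfrac\tau2(\alpha(l)+\beta(l))-\sum_s\omega(s\mid l)\,\Pi(l,\theta^s).$$
Apply (6) and (7) conditionally on $s$, and then Lemma 6. This gives
$$\langle\mu,h\rangle\le-\sum_j(a_j-b_j)\Big(\frac{(1-\tau)\tau}2-\frac\tau4\Big)\le0.\tag{9}$$

For each seed $s$, draw coordinate $a$ from $\theta^s$, and apply Lemma 5 to the submodular function $y\mapsto\mathbb E_{z\sim\theta^s}f(z,y)$. By (5), the benchmark it certifies for the comparator $o_{-a}$ is at least $\frac12f(o)+\frac12\Pi(o_a,\theta^s)$.

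Merge these linearizations by Lemma 2, with $\nu=\omega(\cdot\mid o_a)$. The merged $P$ and $g$ depend on $\mu$, but the parameter set and the witness $u$ do not. Using (9), we obtain for all positive $\mu$ and $x$
$$\tfrac12f(o)+\tfrac\tau4(\alpha(o_a)+\beta(o_a))\le Pf+\langle u-x,g\rangle+\tfrac12\langle e_{o_a}-\mu,h\rangle .$$
This is a single linearization with parameter $(\mu/2,x/2)$ and vector $(h,2g)$. It has $J=O(nH^3)$ blocks of $m+1$ coordinates, and $G=O(n)$. By (8), it has surplus $\sigma=\tau/n$ over $\frac12$ against grid comparators. Passing to continuous comparators costs at most $nLT/m$.

*Upper bound in (b).* Theorem 1 gives regret $\tilde O(n^5m)+nLT/m$. Take $m=\lceil\sqrt{LT}/n^2\rceil$.

*Part (a).* Take $m=\lceil nLT\rceil$ and $\epsilon=\sigma/2$. We build an estimator whose cost does not grow with the length of a block. From now on, $x$ and $g$ denote the full parameter and vector.

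Every term in the formulas above evaluates $f$ either at a point whose law does not depend on $l$, or at position $l$ of an axis-parallel line whose law does not depend on $l$. In $h_l$ we draw $s$ uniformly and use the coefficient $M\omega(s\mid l)\le2$. Thus each block $b$ has a representation
$$g_{b,l}=\mathbb E\big[c_l\,f(\Gamma(l/m))\big],\qquad |c_l|\le G=O(n),$$
with one random pair $(c,\Gamma)$ for all $l$. Here $\Gamma:[0,1]\to[0,1]^n$ is a constant path or an axis-parallel line. Extend $\Gamma$ to $[-1,2]$ by its endpoint values. Then $\varphi=f\circ\Gamma$ is $L$-Lipschitz.

Let $\xi=\epsilon/(16G)$. Draw $v$ uniformly from $[-1,2]$, observe $\varphi(v)$, and set
$$\hat\varphi_l=\frac{3L}{2\xi}\,\mathbf 1\big[\,|v-l/m|\le\xi\varphi(v)/L\,\big].$$
By the Lipschitz property, the event holds whenever $|v-l/m|\le\frac{\xi\varphi(l/m)}{(1+\xi)L}$. It holds only if $|v-l/m|\le\frac{\xi\varphi(l/m)}{(1-\xi)L}$. Hence
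$$\frac{\varphi(l/m)}{1+\xi}\le\mathbb E_v\hat\varphi_l\le\frac{\varphi(l/m)}{1-\xi}.\tag{10}$$

The estimator takes each of the following actions with probability $\frac12$.

1. Draw a uniform block $b$, its pair $(c,\Gamma)$, and $v$. Play $\Gamma(v)$. Return $\hat g_{b,l}=2J(c_l+\xi|c_l|)\hat\varphi_l$ on that block, and zero elsewhere.
2. Draw $(b,l)\sim x$ and the path $\Gamma$ of block $b$. Play $\Gamma(l/m)$ and return $\hat g=0$.

Let $S_{b,l}=\mathbb Ef(\Gamma(l/m))$ for block $b$. The second action ensures $\langle x,S\rangle\le2R$. By (10), coordinatewise,
$$0\le\mathbb E\hat g-g\le4\xi GS,\qquad \mathbb E|\hat g|\le3GS,\qquad |\hat g|\le U:=5JGL/\xi .$$
It follows that
$$\langle u-x,\mathbb E\hat g-g\rangle\ge-8\xi GR=-\tfrac\epsilon2R,\qquad \mathbb E\sum_jx_j\hat g_j^2\le6UGR .$$
So (2) holds with $V=6UG=O(JG^3L/\epsilon)$. Apply Lemma 3 and average over $a$. The regret is at most
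$$O\big(JG^3L\log(Jm)/\epsilon^3\big)+1=O(n^7L\log^{10}(nLT)).$$

*Lower bound in (b).* Divide $[0,1]$ into $Q=\lceil8\sqrt{LT}\rceil$ equal cells, and let $\beta_0=L/(2Q)\le\frac1{16}$. Let $f^j(z)$ be $\beta_0/4$ plus a symmetric tent of height $\beta_0$ on cell $j$, as a function of $z_1$. This function is weak-DR and $L$-Lipschitz. Use it in every round, with Bernoulli feedback.

Compare it with the constant function $\beta_0/4$. A play in cell $j$ contributes at most $2\beta_0$ to the relative entropy of the constant environment with respect to environment $j$. Other plays contribute nothing. By Pinsker's and Jensen's inequalities, for uniform $j$ the expected fraction of plays in cell $j$ is at most
$$1/Q+\sqrt{\beta_0T/Q}\le\tfrac14 .$$
The learner therefore earns at most $\beta_0T/2$ on average over $j$, while the benchmark is $5\beta_0T/8$. Its regret for some $j$ is at least $\beta_0T/8=\Omega(\sqrt{LT})$. ∎
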